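# Short Proofs of Corrected Guarantees for Adaptive Target Profit Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive target profit maximization (TPM), seeds are chosen one at a time from a target set $T$ of nonnegative expected profit, and the goal is to maximize expected spread minus cost. The main theorem of Huang, Tang, Xiao, Sun and Lim states that their adaptive double greedy algorithm, ADG, earns $1/3$ of the optimal adaptive profit. We show that this statement is false, already for three targets, and give short proofs of two repairs. The first keeps the algorithm: one counting inequality shows that the ratio of ADG is exactly $1/4$, and exactly $1/3$ against adaptive policies that follow its scanning order. The second keeps the guarantee: under the same hypothesis and against the unrestricted optimum, repeatedly drawing a random target and seeding it if profitable achieves $1/e>1/3$. The latter proof also covers estimated spreads.

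## I. Introduction

A viral marketing campaign pays a few users of a social network and earns revenue from everyone they influence. An advertiser who watches each cascade before paying the next user can avoid buying the same audience twice. Huang et al. [1] formalized this as the *adaptive TPM* problem. They studied an *oracle model*, in which expected spreads are available exactly, and a *noise model*, in which they must be sampled.

Their central result [1, Theorem 1] is a ratio of $1/3$ for ADG in the oracle model. The argument follows the analysis of double greedy [2]. It builds hybrid policies by truncation, concatenation and intersection, compares consecutive hybrids by cases, and averages over residual graphs. The averaging step is invalid, and **the theorem as stated cannot be proved**. We contribute the following.

- **A counterexample.** ADG can earn arbitrarily close to $1/4$ of the optimum (Theorem 1).
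- **The exact guarantee of ADG.** A direct count of activated nodes, with no hybrid policies, gives $1/4$ against all policies and $1/3$ against those that follow the scanning order. Both constants are tight (Theorem 2).
- **The full guarantee by a simpler algorithm.** Random greedy earns $1/e$ of the unrestricted optimum with $|T|$ oracle calls (Theorem 3). The proof consists of two short inequalities. A sampled version meets both profit bounds claimed in [1] for the noise model (Theorem 4).

Random greedy and the form of its analysis come from [3]–[5], where the objective is nonnegative everywhere. Our addition is a comparison set that requires nonnegativity only at $T$, and only in expectation. No result of [1]–[5] is used as a black box.

## II. Preliminaries

This section fixes the model and proves the one property of cascades that we need. Table I lists the main notation.

**Table I. Notation**

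| Symbol | Meaning |
|---|---|
| $n,\ m,\ k$ | numbers of nodes, edges and targets |
| $R(X)$ | nodes reached from $X$ |
| $R_A(X)$ | nodes reached from $X$ once $A$ is deleted |
| $\Delta(u\mid A)$ | expected profit of $u$ once $A$ is deleted |
| $\Lambda(\pi)$ | expected profit of policy $\pi$ |
| $z^+$ | $\max\{z,0\}$ |

### A. Influence Propagation and Realization

We use the independent cascade model [6] on a directed graph $G=(V,E)$. The *realization* $\Phi$ keeps each edge $e$ independently with probability $p(e)$. Seeding $X$ activates the set $R(X)$ of nodes reachable from $X$ in $\Phi$, including $X$ itself.

For $A\subseteq V$, let $R_A(X)$ be the set reachable from $X\setminus A$ in $\Phi-A$. This set can only shrink as $A$ grows.

### B. Adaptive Target Profit Maximization

Let $T\subseteq V$ consist of $k\ge1$ targets with costs $c(u)\ge0$. For $X\subseteq T$, put
$$\rho_\Phi(X)=|R(X)|-c(X),\qquad \rho(X)=\mathbb E\,\rho_\Phi(X),$$
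where $c(X)=\sum_{u\in X}c(u)$. As in [1], we assume $\rho(T)\ge0$. Other sets may have negative expected profit.

A *policy* seeds distinct targets one at a time and may stop at any point. After each cascade it sees the state of every edge whose tail is active. It may use private randomness, and it may seed an already active target. If $O$ is the final seed set of $\pi$, then $\Lambda(\pi)=\mathbb E\,\rho_\Phi(O)$. Write
$$\mathrm{OPT}=\max_\pi\Lambda(\pi)\ge0 .$$
Our algorithms and our counterexample use only the set of active nodes, so the results also hold when that is the only feedback.

One may run a policy for a while and then run a second one from scratch on the same $\Phi$, paying for each seed only once. The result is again a policy [7], since it sees everything the second policy needs.

For a fixed set $A$, define
$$\Delta(u\mid A)=\mathbb E|R_A(u)|-c(u).$$
This is a deterministic, nonincreasing function of $A$, which we will also evaluate at random sets. In the oracle model, one call computes it.

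**Lemma 1.** *Condition on the history of a policy up to some point, and let $A$ be the active set. Then $R(X)\setminus A=R_A(X)$ for every $X$, and $\Phi-A$ has its unconditioned distribution. In particular, seeding a new target $u$ at this point has expected gain $\Delta(u\mid A)$.*

*Proof.* No edge of $\Phi$ leaves $A$, so a path that ends outside $A$ avoids $A$. Whether the given history occurs depends only on the private randomness and the edges with tail in $A$. These are independent of the edges of $G-A$. ∎

## III. Adaptive Target Profit Maximization

We first determine what ADG achieves and then recover the guarantee claimed for it. Section III-B can be read without Section III-A.

### A. Adaptive Double Greedy under the Oracle Model

#### 1) Description of ADG

ADG scans the targets in a given order $u_1,\dots,u_k$. Let $S_i$ be its seed set after $i$ iterations, and put
$$S=S_k,\qquad A_i=R(S_{i-1}),\qquad U_i=\{u_{i+1},\dots,u_k\}.$$
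The expected overlap of $u_i$ with the later targets is
$$d_i(A)=\mathbb E|R_A(u_i)\cap R_A(U_i)|,$$
which is nonnegative and nonincreasing in $A$. The *front profit* and *rear profit* of $u_i$ are
$$a_i=\Delta(u_i\mid A_i),\qquad b_i=d_i(A_i)-a_i .$$
Thus $b_i$ equals $c(u_i)-\mathbb E|R_A(u_i)\setminus R_A(U_i)|$ evaluated at $A=A_i$. By Lemma 1, this is the expected gain from deleting $u_i$ from the candidate set $S_{i-1}\cup U_{i-1}$.

ADG seeds $u_i$ exactly when $u_i$ is inactive and $a_i\ge b_i$ [1, Algorithm 2]. We always have $a_i+b_i\ge0$, and an active $u_i$ has $b_i=c(u_i)=-a_i$. Therefore
$$u_i\in S\ \Rightarrow\ a_i\ge b_i^+,\qquad\quad u_i\notin S\ \Rightarrow\ b_i\ge a_i^+. \tag{1}$$

#### 2) A Counterexample

**Theorem 1.** *For every integer $N\ge10$, there is an instance with three targets and $\rho(T)=0$ in which*
$$\Lambda(\mathrm{ADG})=N+2,\qquad \rho(\{u_2\})=3N-2,\qquad \mathrm{OPT}\ge4N-3-\frac2N .$$
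*In particular, $N=10$ gives $\Lambda(\mathrm{ADG})=12$ and $\mathrm{OPT}\ge36.8$, contradicting [1, Theorem 1].*

*Proof.* Give $u_1$ edges of probability $1$ to $N^2-1$ leaves, and give $u_3$ such edges to $2N-1$ other leaves. Add the edge $u_2\to u_3$ with probability $1$ and the edge $u_2\to u_1$ with probability $2/N$. Set
$$c(u_1)=N^2-N-1,\qquad c(u_2)=N+3,\qquad c(u_3)=2N-1.$$
Then $|R(T)|=(N+1)^2=c(T)$, so $\rho(T)=0$. In every realization ADG runs as follows, with no ties.

| $i$ | $a_i$ | $d_i(A_i)$ | $b_i$ | Decision |
|---|---|---|---|---|
| 1 | $N+1$ | $2N$ | $N-1$ | seed |
| 2 | $N-2$ | $2N$ | $N+2$ | skip |
| 3 | $1$ | $0$ | $-1$ | seed |

Its profit is $N+2$. Seeding $u_2$ alone has expected profit
$$1+2N+\tfrac2N\cdot N^2-(N+3)=3N-2 .$$
Then seeding $u_1$ if it is still inactive adds $(1-2/N)(N+1)=N-1-2/N$. ∎

**Remark.** The proof of [1, Lemma 3] treats the hybrid seed set as fixed once the residual graph of ADG is known. That set contains choices of the competing policy, which depend on edges that ADG has not seen. The competitor above omits $u_1$ exactly when $u_1$ is worthless. Forcing $u_1$ into its seed set therefore loses $(2/N)\,c(u_1)=2N-2-2/N$, while that argument allows a loss of only $a_1=N+1$.

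#### 3) Approximation Guarantee

Call a policy *ordered* if it always seeds targets in increasing order of index. Such a policy may still react to all its observations. Every nonadaptive seed set can be chosen by an ordered policy.

**Lemma 2.** *For every policy $\pi$, with seed set $O$,*
$$\Lambda(\pi)\le\mathbb E\Big[\sum_{u_i\in O}a_i+\sum_{u_j\in S}(a_j+b_j)\Big]. \tag{2}$$
*If $\pi$ is ordered, the second sum may be restricted to $S\setminus O$.*

*Proof.* For each $i$, run the first $i-1$ iterations of ADG, and then run $\pi$ from scratch until it stops or is about to choose $u_i$. Let $H_i$ be the resulting history and $B_i\supseteq A_i$ its active set. The history $H_i$ determines $a_i$, $b_i$, and the membership of $u_i$ in $S$ and in $O$.

Take $v\in R(O)$, and let $u_i$ be the first seed chosen by $\pi$ that reaches $v$. Either $v\notin B_i$ or $v\in A_i$. In the second case ADG first reached $v$ from a seed $u_j$ with $j<i$, and $v\in R(U_j)$ because $u_i\in U_j$. Hence, in every realization,
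$$|R(O)|\le\sum_{u_i\in O}|R(u_i)\setminus B_i|+\sum_{u_j\in S}\big|\big(R(u_j)\cap R(U_j)\big)\setminus A_j\big|. \tag{3}$$
Subtract $c(O)$ and apply Lemma 1 to each term. Given $H_i$, the $i$-th term of the first sum, less $c(u_i)$, has mean $\Delta(u_i\mid B_i)\le a_i$. Given the first $j-1$ iterations of ADG, which determine whether $u_j\in S$, the $j$-th term of the second sum has mean $d_j(A_j)=a_j+b_j$. This proves (2).

If $\pi$ is ordered, define $H_i$ by pausing $\pi$ when it stops or is about to choose any target of index at least $i$. This still determines whether $u_i\in O$, and it leaves $B_i$ unchanged when $u_i\in O$. In the second case above, no seed of $\pi$ with index below $i$ reaches $v$, so $u_j\notin O$ and $v\notin B_j$. Thus (3) holds with $S\setminus O$ and $B_j$ in place of $S$ and $A_j$. Given $H_j$, the new $j$-th term has mean $d_j(B_j)\le a_j+b_j$. ∎

**Theorem 2.** *For every scanning order,*
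$$\Lambda(\mathrm{ADG})\ge\frac{\mathrm{OPT}+\rho(T)}4,\qquad\quad \Lambda(\mathrm{ADG})\ge\frac{\Lambda(\pi)+\rho(T)}3\quad\text{for every ordered }\pi .$$
*Neither constant can be improved.*

*Proof.* Write $L=\Lambda(\mathrm{ADG})$. The sets $S_i$ grow from $\emptyset$ to $S$, and the sets $S_i\cup U_i$ shrink from $T$ to $S$. Summing the expected changes in profit gives
$$\mathbb E\sum_{u_i\in S}a_i=L,\qquad \mathbb E\sum_{u_i\notin S}b_i=L-\rho(T).$$
By (1), a target outside $S$ contributes at most $b_i$ to the right side of (2). A target in $S$ contributes at most $3a_i$, or at most $2a_i$ in the ordered version. Hence $\Lambda(\pi)\le4L-\rho(T)$ in general, and $\Lambda(\pi)\le3L-\rho(T)$ for ordered $\pi$. Letting $N\to\infty$ in Theorem 1 shows that both constants are tight. ∎

### B. Random Greedy under the Oracle Model

#### 1) Description of RG

The following algorithm needs neither a candidate set nor a rear profit.

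> **Algorithm RG.** For $t=1,\dots,k$:
> 1. Draw $w_t$ uniformly from $T$, with replacement.
> 2. If $\Delta(w_t\mid A)>0$ for the current active set $A$, seed $w_t$ and observe its cascade.

An active target has $\Delta(u\mid A)=-c(u)\le0$, so no target is seeded twice. Unlike ADG, this algorithm is randomized, and its expected profit also averages over the draws.

#### 2) Approximation Guarantee

**Theorem 3.** *If $\rho(T)\ge0$, then $\Lambda(\mathrm{RG})\ge\mathrm{OPT}/e\ge\mathrm{OPT}/3$.*

*Proof.* Let $O$ be the seed set of an optimal policy, run on the same $\Phi$ independently of the draws. Let $X_t$ be the seed set of RG after $t$ rounds, and let
$$Y_t=O\cup\{w_1,\dots,w_t\},$$
which includes the rejected draws. Put $x_t=\mathbb E\,\rho_\Phi(X_t)$ and $y_t=\mathbb E\,\rho_\Phi(Y_t)$, so that $x_0=0$ and $y_0=\mathrm{OPT}$.

A policy can extend $X_t$ to $Y_t$ by running the optimal policy and then seeding the remaining draws. It adds each target at most once, at a time when the active set contains $R(X_t)$. By Lemma 1 and the monotonicity of $\Delta$,
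$$y_t-x_t\le\mathbb E\sum_{u\in T}\Delta\big(u\mid R(X_t)\big)^+=k\,(x_{t+1}-x_t). \tag{4}$$

Every node of $R(T)\setminus R(Y_t)$ is reached from some target in $T\setminus Y_t$. Since $w_{t+1}$ is uniform and independent of $(\Phi,Y_t)$,
$$k\,(y_{t+1}-y_t)=\mathbb E\sum_{u\in T\setminus Y_t}\big(|R(u)\setminus R(Y_t)|-c(u)\big)\ge\rho(T)-y_t\ge-y_t. \tag{5}$$

Let $q=1-1/k$, with $q^0=1$. Then (5) gives $y_t\ge q^t\,\mathrm{OPT}$, and (4) gives $x_{t+1}\ge qx_t+y_t/k$. Therefore
$$x_k\ge\frac1k\sum_{t=0}^{k-1}q^{k-1-t}y_t\ge q^{k-1}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}e .\qquad∎$$

## IV. Random Greedy under the Noise Model

For the algorithms AddATP and HATP, [1, Theorems 2 and 4] claim expected profits of at least
$$\frac{\mathrm{OPT}-(2k+2)}3\qquad\text{and}\qquad\frac{\mathrm{OPT}-2(k+\varepsilon c(T))/(1-\varepsilon)-2}3, \tag{6}$$
respectively. Both derivations use the averaging step discussed after Theorem 1. We make no claim about those two algorithms, and instead obtain both bounds from a sampled version of RG.

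### A. Description of Sampled RG

Fix $\varepsilon\in(0,1]$. Suppose that $u$ is drawn when the active set is $A$. If $u\in A$, skip it. Otherwise let $n'=n-|A|$ and generate $\theta=\lceil3n'/\varepsilon\rceil$ independent *reverse reachable sets* [8]. Each consists of the nodes that reach a uniformly random node in a freshly simulated realization of $G-A$.

Let $\hat f$ be $n'$ times the fraction of these sets that contain $u$. Seed $u$ if $\hat f>c(u)$.

### B. Theoretical Analysis of Sampled RG

**Approximation Guarantee.** The next lemma bounds the loss in one round. Its proof is in the Appendix.

**Lemma 3.** *Given the history and the draw $u$, the expected gain of the round is at least $\Delta(u\mid A)^+-(1+\varepsilon c(u))/2$.*

**Theorem 4.** *Sampled RG has expected profit at least $\mathrm{OPT}/e-(k+\varepsilon c(T))/2$.*

*Proof.* Put $\eta=(k+\varepsilon c(T))/2$. The proof of Theorem 3 uses the selection rule only for the equality in (4). By Lemma 3, the middle expression of (4) is now at most $k(x_{t+1}-x_t)+\eta$. Thus $x_{t+1}\ge qx_t+(y_t-\eta)/k$, and the final bound decreases by at most $\eta$. ∎

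This is at least the second bound in (6). Since $\rho(T)\ge0$ implies $c(T)\le n$, choosing $\varepsilon=1/n$ gives the first bound as well.

**Time Complexity.** Let $\sigma=\max_v\mathbb E|R(v)|$. Each node lies in a reverse reachable set with probability at most $\sigma/n'$, so a backward search generates one set in expected time $O((n+m)\sigma/n')$. The total expected time is $O(k(n+m)\sigma/\varepsilon)$.

## V. Related Work

**Submodular Maximization.** Double greedy is due to Buchbinder et al. [2], who proved that its deterministic version has the tight ratio $1/3$ in the nonadaptive setting. Property (1) and the two telescoping sums in Theorem 2 come from their analysis. Lemma 2 replaces their sequence of hybrid solutions. Lemma 1 is the standard reason that independent cascades are adaptive submodular, as shown by Golovin and Krause [7]. Bounding a policy's gain by a sum of current marginals, as in (4), is also their technique.

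The work closest to Theorem 3 is the random greedy algorithm of Buchbinder et al. [3], its adaptive version by Gotovos et al. [4], and the later analysis by Tang [5]. RG is essentially that algorithm with budget $k=|T|$, and the two recurrences leading to $1/e$ are theirs. Those analyses add only the *selected* items to the optimal solution. They then use nonnegativity at sets that depend on the run, which adaptive TPM does not provide. Adding every *drawn* item makes the relevant set always equal to $T$. The resulting inequality (5) is a form of the sampling lemma of Feige et al. [9].

**Profit Maximization.** The problem, the two models, ADG, and the idea of mixing relative and additive sampling error are due to Huang et al. [1]. Harshaw et al. [10] maximize a submodular revenue minus a modular cost. Their unconstrained algorithm also draws one uniform item per round, but tests a distorted marginal. Tang and Yuan [11] extend distorted greedy to adaptive policies. These results need no hypothesis on $\rho(T)$. They discount the optimal revenue while charging the full optimal cost, so they do not give a constant fraction of the optimal profit.

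## VI. Conclusion

ADG is not a $1/3$-approximation for adaptive TPM. Its exact ratio is $1/4$, and it attains $1/3$ against policies that follow its order. The guarantee claimed for it is nevertheless achievable under the original hypothesis: random greedy attains $1/e$ in the oracle model, and loses at most an additional $(k+\varepsilon c(T))/2$ in the noise model.

## Appendix

*Proof of Lemma 3.* If $u\in A$, both the gain and $\Delta(u\mid A)^+$ are zero. Otherwise write $f=\mathbb E|R_A(u)|$, $c=c(u)$, $g=|f-c|$ and $\delta=\varepsilon/3$. Each sampled set contains $u$ with probability $f/n'$, so
$$\mathbb E\hat f=f,\qquad \operatorname{Var}\hat f\le\frac{n'f}{\theta}\le\delta f\le\delta(c+g).$$
The samples use fresh randomness, so by Lemma 1 a decision that differs from the exact rule loses $g$ in expectation. There is no loss if $g=0$. If $g>0$, such a decision requires $|\hat f-f|\ge g$. By Chebyshev's inequality, the expected loss is at most
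$$\min\Big\{g,\ \frac{\delta c}{g}+\delta\Big\}\le\sqrt{\delta c}+\delta\le\frac{\varepsilon c+1/3}{2}+\frac13=\frac{1+\varepsilon c}{2}.$$
The first inequality follows by comparing $g$ with $\sqrt{\delta c}$. The second uses the arithmetic–geometric mean inequality and $\varepsilon\le1$. ∎
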